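# Minimax learning rates of a capped rescaled pure greedy algorithm with non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study rescaled pure greedy learning from polynomially β-mixing samples with drifting marginals. Let $p$, $q$ and $\gamma$ be the capacity, approximation and mixing exponents. When the rescaling factors are capped at one and the iteration is stopped early, the excess error is of order $n^{-\theta}$, where $1/\theta=1+p(1-q)/q+\max\{p/2,1/\gamma\}$. Logarithmic factors occur only if $q=1$ or $\gamma p=2$. We prove that this exponent is minimax optimal for all $p,q,\gamma$, and that without the cap every stopping rule can lose a power of $n$.

**Keywords:** rescaled pure greedy algorithm; early stopping; β-mixing; drift error; maximal coupling; minimax rate

## 1. Introduction and assumptions

Greedy methods build a regression estimator one dictionary element at a time [1]. Petrova's rescaled pure greedy algorithm (RPGA) [2] follows each pure greedy step by an optimal rescaling of the whole approximant. Guo and Cai [3] analyzed it for dependent, non-identically distributed samples. We determine the optimal exponent in their setting and show how to reach it.

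Let $X$ be a compact metric space, $Z=X\times[-M,M]$, and $\rho$ a probability measure on $Z$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The observation $z_i=(x_i,y_i)$ has marginal $\rho_X^{(i)}$ and conditional law $\rho(\cdot|x)$. We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$, $\langle\cdot,\cdot\rangle_n$ for the empirical inner product, and $\mathcal E_{\mathbf z}(f)=\|y-f\|_n^2$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

Let $K$ be a continuous, possibly indefinite kernel with $|K|\le k_1$. Put $K_u=K(u,\cdot)$ and
$$\mathcal B_R=\Big\{\sum_{j=1}^m a_jK_{u_j}: m\in\mathbb N,\ u_j\in X,\ \sum_j|a_j|\le R\Big\},\qquad \|f\|_{\ell_1}=\inf\{R:f\in\mathcal B_R\}.$$
Fix $0<k_0\le k_1$. For a finite set of centers $U\subset X$, which may depend on the data, define
$$\mathcal D=\Big\{\frac{\pm K_u}{\max\{k_0,\|K_u\|_n\}}:u\in U\Big\},\qquad \eta=\eta(U)=\sup_{u\in X}\min_{v\in U}\|K_u-K_v\|_\infty .$$
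The dictionary of [3] is the case $K\ge k_0$, $U=\{x_i\}_{i=1}^n$. Adding a net of $X$ to $U$ makes $\eta$ as small as desired.

**Algorithm 1 (capped RPGA).**

**Input:** the sample, $\mathcal D$, an integer $T\ge1$ and a stopping level $B$.

**Step 0.** Set $f_0=0$.

**Step $k$** ($1\le k\le T$). Choose $\varphi_k\in\mathcal D$ maximizing $\langle y-f_{k-1},\varphi\rangle_n$, breaking ties by a fixed order, and call the maximum $t_k$. If $t_k=0$, set $f_k=f_{k-1}$. Otherwise set
$$\hat f_k=f_{k-1}+t_k\varphi_k,\qquad s_k^*=\frac{\langle y,\hat f_k\rangle_n}{\|\hat f_k\|_n^2},\qquad s_k=\min\{1,s_k^*\},\qquad f_k=s_k\hat f_k .$$

**Output:** $f_{\mathbf z,B}=\pi_M(f_{k(B)})$, where $k(B)=\max\{0\le k\le T:t_1+\dots+t_k\le B\}$.

The original RPGA takes $s_k=s_k^*$. Guo and Cai stop it at the first $k\ge T\ge n$ for which
$$\|y-f_k\|_n^2+\|f_k\|_{\ell_1}\le\|y\|_n^2,\tag{1.1}$$
and they state the rate $n^{-\theta'}$ with
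$$\theta'=\zeta\min\Big\{\frac q{2-q},\frac2{2+p}\Big\},\qquad \zeta<\frac\gamma{1+\gamma}.\tag{1.2}$$
The factor $\zeta$ is the cost of the independent-block method [4].

Other analyses of rescaled greedy learning [5, 6], and of fully corrective greedy regression under a coefficient budget [7], concern independent samples. For dependent samples, Barrera and Gobet [8] treat nonstationary least squares by blocking. Deb and Mukherjee [9] exhibit a transition between dependence and bracketing complexity; their $L^2$-localized bounds also require $\rho$-mixing. Ziemann et al. [10] remove the blocking loss from the leading term, after a burn-in, for classes on which the $L^2$ norm controls an Orlicz norm. We need neither of these extra conditions.

Our assumptions are as follows. We may take $\beta_0,c_q\ge1$.

**(A1) Mixing.** With $\sigma_i^j=\sigma(z_i,\dots,z_j)$ and some $\gamma>0$,
$$\beta(l)=\sup_j\mathbb E\sup_{A\in\sigma_{j+l}^\infty}|P(A|\sigma_1^j)-P(A)|\le\beta_0l^{-\gamma},\qquad l\ge1 .$$

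**(A2) Capacity.** For some $0<p<2$, $\log\mathcal N_2(\mathcal B_1,\epsilon)\le c_p\epsilon^{-p}$ for all $\epsilon>0$. Here $\mathcal N_2$ is the supremum of the $L^2$ covering numbers over all empirical measures.

**(A3) Approximation.** For some $0<q\le1$ and all $0<\lambda\le1$,
$$D(\lambda)=\inf_f\{\|f-f_\rho\|^2+\lambda\|f\|_{\ell_1}\}\le c_q\lambda^q .$$

**(A4) Drift.** Either $\rho_X^{(i)}=\rho_X$ for all $i$, and we set $\Delta_i=0$; or $f_\rho$ and all $K_u$ have $C^s(X)$ norm at most $c_s$ for some $0<s\le1$, and we set $\Delta_i=\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}$.

These are the conditions used in [3], without positivity of $K$ or exponential decay of $\Delta_i$. The letter $C$ denotes constants depending only on the fixed parameters in the hypotheses.

Section 2 states the results. Sections 3–5 bound the drift, sample and hypothesis errors, and Section 6 proves the theorems.

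## 2. Error decomposition and main results

Put $\bar\rho=\frac1n\sum_i\rho_X^{(i)}$, $\bar\Delta=\frac1n\sum_i\Delta_i$ and $\mathcal L(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)$. For fixed $f$ we have $\mathbb E\mathcal L(f)=\|f-f_\rho\|_{\bar\rho}^2$. Truncation does not increase $\mathcal E_{\mathbf z}$, so
$$\|\pi_Mf-f_\rho\|^2\le\mathcal P(f)+\mathcal S(f)+2\mathcal L(f),\tag{2.1}$$
where
$$\mathcal P(f)=\|\pi_Mf-f_\rho\|^2-\|\pi_Mf-f_\rho\|_{\bar\rho}^2,\qquad \mathcal S(f)=\|\pi_Mf-f_\rho\|_{\bar\rho}^2-2\mathcal L(\pi_Mf).$$
We call $\mathcal P$, $\mathcal S$ and $\mathcal L$ the drift, sample and hypothesis errors. Define
$$\nu=\min\Big\{\frac2{2+p},\frac\gamma{1+\gamma}\Big\},\qquad \tau=\frac{p(1-q)}q,\qquad \frac1\theta=\frac1\nu+\tau,\qquad \omega=\frac{\theta(2-q)}q .$$
Let $\Lambda_n=\log^2(en)$ if $\gamma p=2$, and $\Lambda_n=1$ otherwise. With a sufficiently large constant $C_0$, put
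$$(B_\lambda,L_n)=\begin{cases}(C_0\lambda^{q-1},\ \Lambda_n),&q<1,\\ (C_0\log(2/\lambda),\ \Lambda_n\log(en)),&q=1.\end{cases}$$

**Theorem 1.** *Under (A1)–(A4), for $0<\lambda\le1$ and $B\ge B_\lambda$,*
$$\mathbb E\|f_{\mathbf z,B}-f_\rho\|^2\le C\Big\{\lambda^q+\Lambda_n\Big(\frac{B^p}n\Big)^\nu+B\bar\Delta+\lambda^{2q-2}\big(T^{-1}+\mathbb E\eta^2+\bar\Delta\big)\Big\}.$$

The level $B$ can be selected from the data by median-of-means comparisons, as in [11]. Given $0<\delta<1$, let $N$ be the least odd integer with $N\ge\log_2(4/\delta)$, and let $m=\lfloor n/(8N)\rfloor$. Cut the last $4Nm$ observations into blocks of length $m$ and keep every second block. Run Algorithm 1 once on each of the first $N$ kept blocks, and let $\mathcal F$ collect the outputs for all $B\in\{1,2,4,\dots\}$ with $B\le T$. Writing $\mathcal E_1,\dots,\mathcal E_N$ for the empirical errors on the other kept blocks, choose
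$$f^\sharp\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\ \operatorname*{median}_{i\le N}\big(\mathcal E_i(f)-\mathcal E_i(f')\big).\tag{2.2}$$

**Theorem 2.** *Assume (A1)–(A4).*

*(i) Let $T\ge n^\omega$, $\mathbb E\eta^2\le n^{-\omega}$ and $\Delta_i\le c_\Delta i^{-\omega}$. Run Algorithm 1 on the last $\lceil n/2\rceil$ observations with $B=B_\lambda$, $\lambda=n^{-\theta/q}$. Then*
$$\mathbb E\|f_{\mathbf z,B}-f_\rho\|^2\le CL_nn^{-\theta}.$$

*(ii) Fix $b\ge\omega$. Let $T=\lceil n^b\rceil$, let $U$ be deterministic with $\eta^2\le n^{-b}$, and let $\Delta_i\le c_\Delta i^{-b-1}$. If $n\ge16N(4N\beta_0/\delta)^{1/\gamma}$, then with confidence $1-\delta$,*
$$\|f^\sharp-f_\rho\|^2\le CL_nn^{-\theta}\log(2/\delta).$$

Both drift conditions follow from the exponential convergence assumed in [3]. The estimator $f^\sharp$ uses $p,q,\gamma$ only through the upper bound $b$.

**Theorem 3.** *For all $p,q,\gamma$ there are a compact $X\subset[0,1]$, a symmetric Hölder kernel with $1\le K\le3$, and a family of stationary processes satisfying (A1)–(A4) with common constants, with the following property. For some $c>0$, every $n$ and every estimator $\tilde f$, some member of the family satisfies*
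$$P\big(\|\tilde f-f_\rho\|^2\ge cn^{-\theta}\big)\ge1/7 .$$
*If $x\mapsto\rho(\cdot|x)$ is also required to be $s$-Hölder with a common constant, as in [3], the same holds with $n^{-\theta-4s}$.*

Thus dependence does not affect the optimal exponent exactly when $\gamma\ge2/p$. The cap cannot be removed from Theorem 2.

**Theorem 4.** *Let $q=1$ and $\gamma p\le2$. There are $\epsilon>0$ and a sequence of noiseless stationary problems on finite spaces, satisfying (A1)–(A4) with constants independent of $n$, for which the original RPGA with $U=X$ satisfies*
$$P\Big(\inf_{k\ge0}\|\pi_Mf_k-f_\rho\|^2\ge n^{-\theta+\epsilon}\Big)\longrightarrow1 .$$

We also improve (1.2), for all parameters, for the original iteration and stopping rule.

**Theorem 5.** *Assume (A1)–(A4) and $\sum_i\Delta_i\le c_\Delta$. Let $U$ contain a deterministic set $U_0$ with $\eta(U_0)^2\le1/n$. Let $\Omega$ be the event that the original RPGA is stopped by (1.1) at some $k\ge T\ge n$. Then*
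$$\mathbb E\big[\|\pi_Mf_k-f_\rho\|^2\,\mathbf 1_\Omega\big]\le C\Lambda_n\,n^{-\min\{\frac q{2-q},\,\frac2{2+p},\,\frac\gamma{1+\gamma}\}} .$$

**Remark 1.** The event $\Omega$ and the condition on the centers do not appear in [3], but some such qualifications are necessary.

- If $K\equiv1$ and $y\equiv1/2$, then $f_k=1/2$ for all $k\ge1$, and (1.1) never holds.
- Let $X=\{1,2,3\}$, $K_1=K_2=1$, $K_3(x)=x$, $y=x$, and let $\rho_X$ be uniform on $\{1,2\}$. Then $q=1$, yet every sample-centered expansion is constant and has error at least $1/4$.

**Remark 2.** We have $\theta>\theta'$ whenever $q=1$, or $\gamma p\le2$, or $p\le4(1-q)/(2-q)$. For $q=1$, the product $\frac\gamma{1+\gamma}\cdot\frac2{2+p}$ is replaced by the minimum of its factors. For example, $p=q=\gamma=1$ gives $\theta=1/2$ and $\theta'<1/3$. For some other parameters $\theta'>\theta$. In that case Theorem 3 with small $s$ shows that no everywhere-defined estimator attains (1.2) uniformly.

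We do not claim that the logarithms for $q=1$ or $\gamma p=2$ are sharp.

## 3. Estimates for the drift error

**Proposition 6.** *For $R\ge1$ and $f\in\mathcal B_R$,*
$$|\mathcal P(f)|\le CR\bar\Delta,\qquad \|f-f_\rho\|_{\bar\rho}^2\le\|f-f_\rho\|^2+CR^2\bar\Delta .$$

*Proof.* Only the second case of (A4) needs an argument. For $\phi\in C^s(X)$,
$$\Big|\int\phi^2\,d(\bar\rho-\rho_X)\Big|\le2\bar\Delta\,\|\phi\|_\infty\|\phi\|_{C^s}.$$
Both $f-f_\rho$ and $\pi_Mf-f_\rho$ have $C^s$ norm at most $c_s(R+1)$, and the latter is bounded by $2M$. ∎

## 4. Estimates for the sample error

We use all dyadic block lengths at once, and at each length we pay only for the observations that a coupling changes. Maximal coupling was applied to uniform entropy classes by Rio [12], and couplings at several block lengths appear in [13]. We need Goldstein's theorem [14] in the form given in [15, Theorem 5.1].

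**Lemma 4.1.** *Let $\xi_0,\dots,\xi_m$ be random elements of Polish spaces. On an extension of the probability space there is a copy $(\xi_1^*,\dots,\xi_m^*)$ of $(\xi_1,\dots,\xi_m)$, independent of $\xi_0$, such that for every $1\le l\le m$,*
$$P(\xi_i^*\ne\xi_i\text{ for some }i\ge l)=\mathbb E\sup_{A\in\sigma(\xi_l,\dots,\xi_m)}|P(A|\xi_0)-P(A)| .$$

Let $\mathcal G$ be a class of measurable functions $Z\to[-1,1]$, separable in the uniform norm, with
$$\log\mathcal N_2(\mathcal G,\epsilon)\le A\epsilon^{-p}\quad(0<\epsilon\le1),\qquad A\ge1 .$$
Taking the centers of the coverings in $\mathcal G$ changes only constants. Put $a=p/(2+p)$. For a finite list $W$ of points, let $Wg$ be the sum of $g$ over the list. The next lemma adapts the offset symmetrization of [16].

**Lemma 4.2.** *Let $W_j$ be finitely many independent random lists of length at most $L$. Suppose the expected number of nonempty lists is at most $N$. Then for $0<c\le1$,*
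$$\mathbb E\sup_{g\in\mathcal G}\Big\{\Big|\sum_j(W_jg-\mathbb EW_jg)\Big|-c\sum_j\mathbb EW_j(g^2)\Big\}_+\le\frac{CL}c\min\{N,A^{1-a}N^a\}.$$

*Proof.* The left side is at most $2LN$, so assume $N\ge A$. Replace $\mathcal G$ by $\mathcal G\cup(-\mathcal G)\cup\{0\}$. Its entropy is at most $3A\epsilon^{-p}$, and the absolute value and positive part can now be dropped.

Put $V_j=W_jg/L\in[-1,1]$. By Cauchy–Schwarz, $LV_j^2\le W_j(g^2)$. With primes denoting independent copies, Jensen's inequality bounds the left side by
$$L\,\mathbb E\sup_g\sum_j(V_j'-V_j-cV_j'^2).$$
Let $\psi_j=V_j-\frac c2V_j^2$ and $\kappa=2c/9$. Since $|\psi_j|\le\frac32|V_j|$,
$$V_j'-V_j-cV_j'^2=\psi_j'-\psi_j-\tfrac c2(V_j^2+V_j'^2)\le\psi_j'-\psi_j-\kappa(\psi_j^2+\psi_j'^2).$$
Exchanging $W_j$ and $W_j'$ according to independent random signs $\varepsilon_j$ gives the bound $2L\,\mathbb ES$, where
$$S=\sup_g\{\langle\varepsilon,\psi(g)\rangle-\kappa|\psi(g)|^2\}$$
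and $|\cdot|$ is the Euclidean norm.

Condition on the lists, and let $m$ of them be nonempty. If $m=0$, then $S=0$. Otherwise let $d_W$ be the empirical $L^2$ metric of their at most $mL$ points. Then
$$|\psi(g)-\psi(g')|^2\le\frac4L\sum_jW_j\big((g-g')^2\big)\le4m\,d_W(g,g')^2 .$$
Set $H=A^{1-a}(m+A)^a$. Covering $\mathcal G$ at the scales $2^{-i}(A/(m+A))^{1/(2+p)}$, $i\ge0$, gives nets of $\psi(\mathcal G)$ with radius $2^{1-i}\sqrt H$ and log-cardinality at most $3H2^{ip}$.

Let $\psi^{(i)}$ be the point of the $i$th net nearest to $\psi$. As $|\psi|^2\ge\frac12|\psi^{(0)}|^2-4H$,
$$S\le\max\Big\{\langle\varepsilon,\psi^{(0)}\rangle-\frac\kappa2|\psi^{(0)}|^2\Big\}+4\kappa H+\sum_{i\ge1}\max\langle\varepsilon,\psi^{(i)}-\psi^{(i-1)}\rangle .$$
Applying $\mathbb Ee^{\langle\varepsilon,v\rangle}\le e^{|v|^2/2}$ to each finite maximum, and using $p<2$, we get
$$\mathbb E_\varepsilon S\le\frac{3H}\kappa+4\kappa H+CH\sum_{i\ge1}2^{-i(1-p/2)}\le\frac{CH}c .$$
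Finally, concavity gives $\mathbb EH\le2A^{1-a}N^a$. ∎

**Proposition 7.** *Under (A1), for $0<c\le1$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big\{\Big|\frac1n\sum_i\big(g(z_i)-\mathbb Eg(z_i)\big)\Big|-\frac cn\sum_i\mathbb Eg(z_i)^2\Big\}_+\le\frac Cc\Lambda_n\Big(\frac An\Big)^\nu .$$

*Proof.* We may assume $A\le n$. Partition $\{1,\dots,n\}$ into consecutive blocks of length $2^k$, the last possibly shorter. Let $\mathbb Q_k$ be the law under which these blocks are independent and each has its original distribution. Then $\mathbb Q_0$ is a product law, and $\mathbb Q_{k_*}$ is the law of the sample for $k_*=\lceil\log_2n\rceil$.

A block of level $k+1$ consists of a left block of level $k$ and possibly a right one. There are at most $n2^{-k}$ right blocks. Apply Lemma 4.1 independently within each block of level $k+1$, replacing its right part by a copy independent of its left part. This couples $\mathbb Q_{k+1}$ with $\mathbb Q_k$. Gluing the couplings gives vectors $z^k\sim\mathbb Q_k$ on one probability space, with $z^{k_*}=\mathbf z$.

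Let $d_{kj}$ be the last position in the $j$th right block at which $z^{k+1}$ and $z^k$ differ, or $0$ if there is none. Then $P(d_{kj}\ge l)\le\beta(l)$. For $0\le\ell\le k$, let $W^+_{k\ell j}$ and $W^-_{k\ell j}$ list the first $d_{kj}$ entries of that block in $z^{k+1}$ and $z^k$, respectively, if $2^\ell\le d_{kj}<2^{\ell+1}$. Otherwise let both lists be empty. Telescoping,
$$\sum_ig(z_i)=\sum_ig(z_i^0)+\sum_{0\le\ell\le k<k_*}\sum_j\big(W^+_{k\ell j}g-W^-_{k\ell j}g\big).\tag{4.1}$$

For fixed $k,\ell$ and sign, the lists are independent in $j$ and satisfy the hypotheses of Lemma 4.2 with
$$L=2^{\ell+1},\qquad N=\beta_0n2^{-k-\gamma\ell}.$$
The one-point lists $(z_i^0)$ form one more such family, with the parameters of $k=\ell=0$. Every $z^k$ has the original one-point marginals, so each family satisfies $\sum_j\mathbb EW_j(g^2)\le\sum_i\mathbb Eg(z_i)^2$.

Index the families by $\iota$, and put $b_\iota=L\min\{N,A^{1-a}N^a\}$ and $\Sigma=\sum_\iota\sqrt{b_\iota}$. Center (4.1) and apply Lemma 4.2 to family $\iota$ with $c_\iota=c\sqrt{b_\iota}/\Sigma$. Since $\sum c_\iota=c$, the expectation in the proposition is at most $C\Sigma^2/(cn)$.

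With $x_\ell=2^\ell(A/n)^{1/(1+\gamma)}$, we have
$$b_\iota\le C\,2^{-a(k-\ell)}\,n\Big(\frac An\Big)^{\frac\gamma{1+\gamma}}\min\Big\{x_\ell^{-\gamma},\ x_\ell^{\frac{2-\gamma p}{2+p}}\Big\}.$$
The square roots are geometrically summable in $k-\ell$. For the sum over $\ell$ there are three cases.

- If $\gamma p<2$, the terms decay geometrically on both sides of $x_\ell\approx1$, so $\Sigma^2\le Cn(A/n)^{\gamma/(1+\gamma)}$.
- If $\gamma p=2$, the $O(\log(en))$ terms with $x_\ell\le1$ have a common bound, which adds the factor $\Lambda_n$.
- If $\gamma p>2$, the term $\ell=0$ dominates, so $\Sigma^2\le Cn(A/n)^{2/(2+p)}$. ∎

For a class $\mathcal F$ of functions on $X$, define
$$\Xi(\mathcal F)=\sup_{f\in\pi_M\mathcal F\cup\pi_{2M}\mathcal F}\Big\{\big|\mathcal L(f)-\|f-f_\rho\|_{\bar\rho}^2\big|-\tfrac12\|f-f_\rho\|_{\bar\rho}^2\Big\}_+ .$$

**Proposition 8.** *Every $f\in\mathcal F$ satisfies*
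$$\mathcal S(f)\le2\Xi(\mathcal F),\qquad \mathcal L(f)\le\tfrac32\|f-f_\rho\|_{\bar\rho}^2+9\|f-f_\rho\|_n^2+\Xi(\mathcal F).\tag{4.2}$$
*For $R\ge1$, and for deterministic finite $\mathcal F$,*
$$\mathbb E\,\Xi(\mathcal B_R)\le C\Lambda_n\Big(\frac{R^p}n\Big)^\nu,\qquad \mathbb E\,\Xi(\mathcal F)\le C\Big(\frac{\log(3|\mathcal F|)}n\Big)^{\frac\gamma{1+\gamma}}.\tag{4.3}$$

*Proof.* The first inequality in (4.2) follows from the definition. Wherever $|f|>2M$ we have $|f-f_\rho|\ge M$, hence $|y-f|\le3|f-f_\rho|$. Therefore
$$(y-f)^2\le(y-\pi_{2M}f)^2+9(f-f_\rho)^2$$
everywhere. Together with $|\pi_{2M}f-f_\rho|\le|f-f_\rho|$, this gives the second inequality.

For $|f|,|f'|\le2M$, the function $g_f=(y-f)^2-(y-f_\rho)^2$ satisfies
$$|g_f|\le5M|f-f_\rho|\le15M^2,\qquad |g_f-g_{f'}|\le6M|f-f'| .$$
Apply Proposition 7 to the functions $g_f/(15M^2)$ with $c=3/10$. For $\mathcal B_R$, (A2) allows $A=CR^p$. For finite $\mathcal F$, take $A=\log(3|\mathcal F|)$ and the entropy exponent $\min\{1,1/\gamma\}$ in place of $p$. ∎

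## 5. Estimates for the hypothesis error

Petrova's argument [2] uses orthogonality of the residual and the iterate. A nonnegative inner product is enough, and this survives the cap. Measuring progress by the sum of the step sizes follows the early stopping analysis of Zhang and Yu [17]. Prescribed shrinkage factors are used in re-scale boosting [18].

**Lemma 5.1.** *Let $h$ be a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $R$, and let $a_k=(\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(h))_+$. With or without the cap, $\mathcal E_{\mathbf z}(f_k)$ is nonincreasing, $0\le t_k\le M$, and*
$$a_k\le e^{-t_k/(2R)}a_{k-1},\qquad a_k\le4R^2/k .\tag{5.1}$$
*With the cap, $f_{k(B)}\in\mathcal B_{B/k_0}$.*

*Proof.* Write $r_k=y-f_k$ and suppose $t_k>0$. Since $\|\varphi_k\|_n\le1$ and $s_k\in\{1,s_k^*\}$,
$$\|r_k\|_n^2\le\|y-\hat f_k\|_n^2\le\|r_{k-1}\|_n^2-t_k^2 .$$
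By induction, $t_k\le M$ and $\|y-\hat f_k\|_n<\|y\|_n$. In particular, $s_k^*$ is well defined and positive. Hence
$$\langle r_k,f_k\rangle_n=s_k(s_k^*-s_k)\|\hat f_k\|_n^2\ge0 .$$
The inequality $\langle r_k,f_k\rangle_n\ge0$ also holds for $k=0$ and persists when $t_k=0$. It follows that
$$\mathcal E_{\mathbf z}(f_{k-1})-\mathcal E_{\mathbf z}(h)=2\langle r_{k-1},h-f_{k-1}\rangle_n-\|h-f_{k-1}\|_n^2\le2Rt_k .$$
Thus $t_k\ge a_{k-1}/(2R)$ and $a_k\le(a_{k-1}-t_k^2)_+$, which gives the first bound in (5.1). While $a_k>0$, these inequalities also give $1/a_k\ge1/a_{k-1}+1/(4R^2)$, which yields the second.

With the cap, $0<s_k\le1$. So step $k$ increases the absolute sum of the dictionary coefficients by at most $t_k$. ∎

By (A3), for each $j\ge1$ there is a deterministic $\phi_j$ with
$$\phi_j\in\mathcal B_{R_j},\qquad R_j=2c_q2^{j(1-q)},\qquad\|\phi_j-f_\rho\|^2\le2c_q2^{-jq}.$$
Replace each $K_u$ in $\phi_j$ by the nearest $K_v$ with $v\in U$. This gives $h_j\in\mathcal B_{R_j}$ with $\|h_j-\phi_j\|_\infty\le R_j\eta$, and Lemma 5.1 applies to $h_j$ with $R=k_1R_j$. If $\mathcal F$ is a deterministic class that always contains $h_j$, then (4.2) and Proposition 6 give
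$$\mathbb E\,\mathcal L(h_j)_+\le C\big\{2^{-jq}+R_j^2(\mathbb E\eta^2+\bar\Delta)\big\}+\mathbb E\,\Xi(\mathcal F).\tag{5.2}$$

**Proposition 9.** *Let $J\ge1$ and $V_J=\sum_{j=1}^J(M+4k_1R_j)$. For $B\ge V_J$, Algorithm 1 satisfies*
$$\mathcal L(f_{k(B)})\le4^{-J}M^2+\sum_{j=1}^J4^{j-J}\mathcal L(h_j)_++\frac{4k_1^2R_J^2}T .$$

*Proof.* By monotonicity we may take $B=V_J$. If $k(V_J)=T$, use the second bound in (5.1) with $h_J$.

Otherwise, for each $j\le J$, the steps up to $k(V_j)$ sum to a number in $(V_j-M,V_j]$. With $V_0=0$, the steps between $k(V_{j-1})$ and $k(V_j)$ therefore sum to at least $4k_1R_j$. Put $E_j=\mathcal L(f_{k(V_j)})$. The first bound in (5.1) and $e^{-2}<1/4$ give
$$E_j\le\mathcal L(h_j)+\tfrac14\big(E_{j-1}-\mathcal L(h_j)\big)_+\le\mathcal L(h_j)_++\tfrac14(E_{j-1})_+ .$$
Iterate this inequality, starting from $E_0\le M^2$. ∎

## 6. Proofs of main results

**Proof of Theorem 1.** Take $J=\lceil\log_2(2/\lambda)\rceil$. For $C_0$ large enough, $\max\{1,V_J\}\le B_\lambda$. Moreover, $R_J\le C\lambda^{q-1}\le CB$. Proposition 9, (5.2) with $\mathcal F=\mathcal B_{R_J}$, and (4.3) give
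$$\mathbb E\mathcal L(f_{k(B)})\le C\big\{\lambda^q+\lambda^{2q-2}(T^{-1}+\mathbb E\eta^2+\bar\Delta)+\Lambda_n(B^p/n)^\nu\big\}.$$
Since $f_{k(B)}\in\mathcal B_{B/k_0}$, Propositions 6 and 8 bound the expectations of the other terms in (2.1) by $CB\bar\Delta$ and $C\Lambda_n(B^p/n)^\nu$. ∎

**Proof of Theorem 2.** (i) Any consecutive part of the sample satisfies (A1). On the last half, $\bar\Delta\le Cn^{-\omega}$. For $\lambda=n^{-\theta/q}$,
$$\lambda^q=\big(\lambda^{p(q-1)}/n\big)^\nu=\lambda^{2q-2}n^{-\omega}=n^{-\theta},$$
so the claim follows from Theorem 1.

(ii) The error never exceeds $4M^2$, so we may assume that $n$ is large. By induction from (A1), as in [4], the joint law of the kept blocks is within total variation distance $2N\beta(m)\le\delta/2$ of the product of their laws. We work under this product law and write $e(f)=\|f-f_\rho\|^2$.

For $\lambda=m^{-\theta/q}$, the grid contains a level in $[B_\lambda,2B_\lambda]$. By Theorem 1, Markov's inequality and independence, with probability at least $1-2^{-N}$ some $f^*\in\mathcal F$ has $e(f^*)\le CL_nm^{-\theta}$.

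Condition on the training blocks. On a validation block, the drift error of each candidate is at most $CTn^{-b-1}\le C/n$ in absolute value. By (4.3) and Markov's inequality, each validation block satisfies
$$|\mathcal E_i(f)-\mathcal E_i(f_\rho)-e(f)|\le\tfrac12e(f)+\xi\quad(f\in\mathcal F),\qquad \xi=C\Big(\frac{\log(3|\mathcal F|)}m\Big)^{\frac\gamma{1+\gamma}},$$
with probability at least $15/16$. A majority of the blocks do so, except with probability $2^N16^{-N/2}=2^{-N}$.

In that case every median in (2.2) lies between $\frac12e(f)-\frac32e(f')-2\xi$ and $\frac32e(f)+2\xi$. Comparing $f^\sharp$ with $f^*$ gives $e(f^\sharp)\le6e(f^*)+8\xi$. Now $m\ge n/(16N)$ and $|\mathcal F|\le CN\log n$, while $\theta<\gamma/(1+\gamma)$ if $q<1$. Hence $e(f^\sharp)\le CNL_nn^{-\theta}$. The total failure probability is at most $\delta/2+2^{1-N}\le\delta$. ∎

Both lower bounds use a Markov chain with long holding times, a classical source of extremal mixing examples [19]. Let $0<\mu\le1$, and let $\varrho$ be a finitely supported law with an atom of mass at least $1-\mu$. The *$(\varrho,\mu)$-chain* starts from $\varrho$. At each step it is redrawn from $\varrho$ with probability $\mu^{1/\gamma}$, and otherwise stays where it is. It is stationary, and
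$$\beta(l)=(1-\mu^{1/\gamma})^l\Big(1-\sum_z\varrho(z)^2\Big)\le2\mu e^{-l\mu^{1/\gamma}}\le2(\gamma/e)^\gamma l^{-\gamma}.\tag{6.1}$$

**Proof of Theorem 3.** *The kernel.* Let $X=\{0\}\cup\{1/j:j\ge1\}$. For $d=2,4,8,\dots$, let $X_d=\{1/j:d\le j<2d\}$, and let $H_d$ be a symmetric Hadamard matrix indexed by $X_d$. Put
$$K(u,x)=2+d^{1/2-1/p}H_d(u,x)\qquad(u,x\in X_d),$$
and $K=2$ elsewhere. Each point of $X_d$ is at distance at least $(2d)^{-2}$ from all other points. Hence $K$ is Hölder of order $\min\{1,(2-p)/(4p)\}$.

An element of $\mathcal B_1$ is a constant in $[-2,2]$ plus, on each $X_d$, a convex combination of $2d$ fixed functions bounded by $d^{1/2-1/p}$. To verify (A2), it suffices to cover each of these hulls to accuracy $\epsilon$ for the conditional empirical measure on $X_d$.

If $d^{1/2-1/p}\le\epsilon$, the zero function suffices. Otherwise we use Maurey's sampling argument. An average of $k=\lceil d^{1-2/p}\epsilon^{-2}\rceil$ independent draws from a convex combination has mean square error at most $\epsilon^2$, so these averages form an $\epsilon$-net. For every $0<t<1$, its log-cardinality is at most
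$$\log\binom{2d+k}k\le C_td^{1-t}k^t\le C_t'\,\epsilon^{-p}(d\epsilon^p)^{1-2t/p}.$$
Fix one $t<p/2$ for $d\epsilon^p\le1$ and one $t>p/2$ for $d\epsilon^p>1$. The sum over dyadic $d$ is then $O(\epsilon^{-p})$, which proves (A2).

*The processes.* Fix $d$, $\mu$ and $0<\alpha\le1/4$. For $\sigma\in\{\pm1\}^{X_d}$, let $f_\sigma=\alpha\sigma$ on $X_d$ and $f_\sigma=0$ elsewhere. Let $\rho_X$ give mass $1-\mu$ to the point $1$ and mass $\mu/d$ to each point of $X_d$. At $x=1$ put $y=0$. Elsewhere let $y=\pm1$ with mean $f_\sigma(x)$. Call this law $\rho_\sigma$, and sample from the $(\rho_\sigma,\mu)$-chain. Then (A1) holds by (6.1).

The coefficients of $\sigma$ in the rows of $H_d$ have Euclidean norm $1$, hence absolute sum at most $\sqrt d$. Expanding in the functions $K_u-K_0$ gives $\|f_\sigma\|_{\ell_1}\le2\alpha d^{1/p}$. Therefore
$$D(\lambda)\le\min\{\mu\alpha^2,2\lambda\alpha d^{1/p}\}\le(\mu\alpha^2)^{1-q}(2\alpha d^{1/p})^q\lambda^q .\tag{6.2}$$
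Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Revealing the redraw times shows that the Kullback–Leibler divergence between the two sample laws is at most
$$(1+n\mu^{1/\gamma})\frac\mu d\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4(1+n\mu^{1/\gamma})\mu\alpha^2}d .\tag{6.3}$$

Choose the parameters as follows.

- If $\gamma p\ge2$, take $\mu=1$, $\alpha=n^{-\theta/2}/4$ and $2n^{1-\theta}\le d<4n^{1-\theta}$.
- If $\gamma p<2$, take $\mu=n^{-\theta}$, $\alpha=1/4$ and $2n^{\theta\tau}\le d<4n^{\theta\tau}$.

In both cases $\mu\alpha^2=n^{-\theta}/16$, the coefficient of $\lambda^q$ in (6.2) is bounded independently of $n$, and (6.3) is at most $1/4$.

*Testing.* We follow Assouad's method [20]. By Pinsker's inequality, neighboring sample laws are at total variation distance at most $1/2$. Hence, for uniformly random $\sigma$, the sign of $\tilde f$ is wrong at each point of $X_d$ with probability at least $1/4$. For some $\sigma$ the expected number of wrong signs is therefore at least $d/4$. As this number is at most $d$, it is at least $d/8$ with probability at least $1/7$. Each wrong sign costs at least $\mu\alpha^2/d$, which proves the first assertion.

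For the second, replace $\alpha$ by $\alpha d^{-2s}$. Then $x\mapsto\rho_\sigma(\cdot|x)$ is uniformly $s$-Hölder in total variation. The bounds (6.2) and (6.3) only decrease, and the lower bound is multiplied by $d^{-4s}\ge(4n)^{-4s}$. ∎

**Proof of Theorem 4.** We force the RPGA to put a large coefficient on an element that is nonzero on a set missed by the sample.

*Construction.* Here $\theta=\gamma/(1+\gamma)$, and $n$ is large. Let $G=8000$ and $J=\lfloor\frac\theta2\log_9n\rfloor$. Let $d$ be the largest even integer with $2d^{1/p}\le(1+1/G)^J$, and put $\mu=(\sqrt d/n)^\theta$. Then $d\asymp n^{\epsilon_1}$ for some $0<\epsilon_1<1$.

Take points $*,0,1,\dots,J$ and a set $X'$ of $d$ further points. Let $\varrho$ give mass $1-\mu$ to an auxiliary state and mass $\mu/d$ to each point of $X'$, and run the $(\varrho,\mu)$-chain. When the chain is in $X'$, let $x_i$ be its state. Otherwise draw $x_i$ independently, with probability $1/3$ for each of $*$ and $0$, and $1/(3J)$ for each of $1,\dots,J$. The bound (6.1) remains valid.

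Define $g_*=\mathbf 1_{\{*\}}$, $g_i=3^{-i}\mathbf 1_{\{i\}}$ and $Q_j=g_0+\dots+g_j$. Let $y=f_\rho=Q_J+g_*/20$. The functions $K_u$ are
$$g_*,\qquad Q_J,\qquad P_j=Q_{j-1}-Gg_j\quad(1\le j\le J),$$
$$P_0^E=g_0+g_*/20+d^{-1/p}\mathbf 1_E\quad(E\subset X',\ |E|=d/2).$$
To index them by $X$, add points of zero mass at which they all vanish. Use the discrete metric, and take $M=1$, $k_0=1/2$ and $k_1=G$.

Since $f_\rho\in\mathcal B_2$, (A3) holds with $q=1$. Elements of $\mathcal B_1$ are bounded by $1$ at $*$, by $G3^{-i}$ at $i$, and by $d^{-1/p}$ on $X'$. For $t\le1$, their entropy in the uniform norm at scale $t$ is at most
$$C\log^2(2/t)+d\log(3d^{-1/p}/t)\,\mathbf 1_{\{t<d^{-1/p}\}}\le Ct^{-p},$$
so (A2) holds.

The expected number of distinct sampled points in $X'$ is at most $1+n\mu^{1+1/\gamma}=1+\sqrt d$. The expected fraction of observations in $X'$ is $\mu\to0$. By Chernoff's bound, the empirical frequencies of $*,0,\dots,J$ have relative errors tending to zero in probability, uniformly. So, writing $c_i=\|g_i\|_n$, the following hold with probability tending to one.

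- Some $E$ contains no sample point.
- All norms $\|K_u\|_n$, as well as $c_0$, lie in $[0.55,0.6]$.
- $Gc_1\le1$, and $1/4\le c_{i+1}/c_i\le1/2$ for $1\le i<J$.
- The first selected function is some $P_0^E$.

For the last item, the normalized correlations of the $P_0^E$ with $y$ tend to $\sqrt{(1+20^{-2})/3}$, while all others are at most $\sqrt{1/3}+o(1)$. We work on this event.

As long as the residual vanishes at the sampled points of $X'$, all $P_0^E$ have the same inner product with it. Those for which $E$ misses the sample have the smallest norm. Thus only the first of these in the fixed order can be selected. Call it $P_0$. In particular, $f_1=P_0$ and $\|y-f_1\|_n\le2c_1$.

*Order of selection.* We claim that every $f_k$ with $k\ge1$ satisfies, for some $1\le j\le J$:

> $(I_j)$ No functions other than $g_*,P_0,\dots,P_j$ have been selected, and $r=y-f_k$ has $\|r\|_n\le16c_j$.

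Property $(I_1)$ holds for $k=1$. Assume $(I_j)$ and $\|r\|_n>0$. Put $S=\max_u|\langle r,K_u\rangle_n|$, $m_i=\langle r,Q_i\rangle_n$ and $c_{J+1}=0$. We have $|m_J|\le S$ and
$$\langle r,P_i\rangle_n=(1+G)m_{i-1}-Gm_i\qquad(1\le i\le J).$$
Downward induction gives $|m_i|\le S$ for all $i$. Hence $G|\langle r,g_i\rangle_n|\le2S$ for $i\ge1$. For $i>j$ we have $\langle r,g_i\rangle_n=c_i^2$, so $Gc_{j+1}^2\le2S$. Expanding $r$ in the orthogonal system $g_*,g_0,\dots,g_J$ yields
$$\|r\|_n\le4S+\frac{2S}G\sum_{i=1}^j\frac1{c_i}+2c_{j+1}\le\frac{24S}{Gc_j}.\tag{6.4}$$
Together with $(I_j)$, this gives $\|r\|_n^2\le384S/G\le S/20$.

Without the cap, $\langle r,f_k\rangle_n=0$, that is, $\langle r,y\rangle_n=\|r\|_n^2$. Consequently, for $i\ge j$,
$$|m_i|=\Big|\,\|r\|_n^2-\sum_{l>i}c_l^2-\tfrac1{20}\langle r,g_*\rangle_n\Big|\le S/10,$$
where we used $0\le\sum_{l>i}c_l^2\le\|r\|_n^2$. Thus $Q_J$ and all $P_i$ with $i\ge j+2$ have absolute inner product at most $S/10+Gc_{j+1}^2/4\le0.6S$ with $r$. The next selected function has absolute inner product at least $0.9S$, so it is none of these.

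If it is $P_{j+1}$, then $0.8S\le Gc_{j+1}^2$, and (6.4) gives $\|r\|_n\le15c_{j+1}$. Residual norms do not increase, so the next iterate satisfies $(I_j)$ or $(I_{j+1})$. This proves the claim.

*The error.* If $k=0$, or if $(I_j)$ holds with $j<J$, then $f_k$ vanishes at the point $J$. Its error is then at least $9^{-J}/(6J)\ge n^{-\theta/2}/(6J)$.

Suppose $(I_J)$ holds. On the sample, $g_*,P_0,\dots,P_J$ form a basis of the span of $g_*,g_0,\dots,g_J$. Let $\chi$ be the coefficient of $P_0$ in this basis. Then $\chi(g_*)=0$, $\chi(g_0)=1$ and $\chi(g_i)=\chi(Q_{i-1})/G$, so $\chi(Q_i)=(1+1/G)^i$ and $\chi(y)=(1+1/G)^J$. Also
$$|\chi(r)|\le16c_J\Big(2+\frac{2\chi(y)}{Gc_J}\Big)\le\frac{64}G\chi(y).$$
Therefore $\chi(f_k)\ge\chi(y)/2\ge d^{1/p}$. It follows that $\pi_Mf_k=1$ on the set $E$ belonging to $P_0$, where $f_\rho=0$. The error is at least $\mu/2\asymp n^{-\theta+\epsilon_1\theta/2}$.

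In both cases the error is at least $n^{-\theta+\epsilon}$ for large $n$, with $\epsilon=\epsilon_1\theta/4$. ∎

**Proof of Theorem 5.** On $\Omega$, (1.1) gives $f_k\in\mathcal B_{M^2+1}$. Since $\bar\Delta\le c_\Delta/n$, Propositions 6 and 8 show that the drift and sample errors contribute at most $C\Lambda_nn^{-\nu}$.

Construct $h_j$ from $U_0$, so that it is deterministic. On $\Omega$, Lemma 5.1 gives $\mathcal L(f_k)\le\mathcal L(h_j)+4k_1^2R_j^2/n$. By (5.2) with $\mathcal F=\{h_j\}$ and (4.3),
$$\mathbb E[\mathcal L(f_k)\mathbf 1_\Omega]\le C\big\{2^{-jq}+2^{2j(1-q)}/n+n^{-\gamma/(1+\gamma)}\big\}.$$
Choose $2^j\asymp n^{1/(2-q)}$ and apply (2.1). ∎
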